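# Negative steps break the $n/T^2$ barrier of SGD without replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

On a strongly convex sum of $n$ smooth functions, $T$ steps of SGD without replacement leave a worst-case squared error of order $n/T^2$. The faster rate $1/T^2+n^2/T^3$ holds under Hessian regularity, but a one-dimensional example of Rajput, Gupta and Papailiopoulos shows that it fails in general. We ask whether the loss can be repaired by additional stochastic gradient steps, chosen without looking at the data. It can, provided that some of the steps go uphill. We give a data-independent schedule with step sizes $\pm\alpha$ whose last iterate has error $\tilde O(d/T^2+n^2/T^3)$ on every smooth strongly convex sum in $\mathbb R^d$. It stores no gradients and needs no assumption on the Hessian. We also prove that data-independent schedules with steps in $[0,1/L]$ have error $\Omega(n/T^2)$ already for $d=1$, and that for $d\le n$ the term $d/T^2$ is unavoidable for schedules with bounded steps and bounded net ascent.

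## 1 Introduction

To minimize a finite sum
$$F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$
stochastic gradient descent (SGD) keeps a single vector and updates it by
$$x_t=x_{t-1}-\alpha_t\nabla f_{i_t}(x_{t-1}),\qquad t=1,\dots,T.\tag{1}$$
We call the sequence $(i_t,\alpha_t)$ a *schedule*. A schedule is *oblivious* if its distribution depends on the problem only through parameters such as $n$ and the smoothness constant. Sampling with replacement is oblivious. So is SGD without replacement (SGDo), which goes through a fresh random permutation of the components in every epoch.

The performance of SGDo on smooth strongly convex sums is well understood. Nagaraj et al. (2019) proved the rate $\tilde O(n/T^2)$. Rajput et al. (2020) improved it to $\tilde O(1/T^2+n^2/T^3)$ when $F$ is quadratic, matching a lower bound of Safran and Shamir (2020). They also showed that $n/T^2$ is tight in general, using a one-dimensional function whose second derivative jumps at the minimizer. Li (2026) recently proved their conjecture that a Lipschitz Hessian restores the faster rate, and showed that a $\frac12$-Hölder Hessian is enough.

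In the example of Rajput et al. (2020), the error is a systematic drift. During an epoch the iterate wanders a distance of order $\alpha\sqrt n$ to either side of the minimizer. The steeper side pushes back harder, so each epoch moves the iterate toward the flatter side on average. This suggests a question:

*Can the drift of SGDo be cancelled by further steps of the form (1), without any knowledge of the function that causes it?*

Standard bias corrections cancel terms of a Taylor expansion. Here the gradients are only Lipschitz, and no such expansion is available.

**Our Contributions:** We construct an oblivious schedule, *signed SGDo*, that cancels the drift for all smooth functions at once. In any fixed dimension it attains, with no condition on the Hessian, the rate that SGDo attains on quadratics. To our knowledge, it is the first oblivious schedule to beat $n/T^2$ on this class. Two lower bounds explain the negative steps and the dependence on $d$. Table 1 summarizes the results.

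| Schedule | Hessian of $F$ | Worst-case $\mathbb E\Vert x_T-x^*\Vert^2$ |
|---|---|---|
| SGDo (Nagaraj et al., 2019; Rajput et al., 2020) | no condition | $\tilde\Theta(n/T^2)$ |
| SGDo (Safran and Shamir, 2020; Li, 2026) | $\frac12$-Hölder | $\tilde\Theta(1/T^2+n^2/T^3)$ |
| **Signed SGDo, Theorem 1** | no condition | $\tilde O(d/T^2+n^2/T^3)$ |
| Oblivious, steps in $[0,1/L]$, $d=1$, **Theorem 2** | no condition | $\Omega(n/T^2)$ |
| Bounded steps and net ascent, $d\le n$, **Theorem 3** | no condition | $\Omega(d/T^2)$ |

*Table 1: Rates on smooth strongly convex sums. $T$ counts every gradient evaluation, and tildes hide logarithmic factors.*

The method rests on one observation. On average, a step of (1) follows the gradient of a Gaussian smoothing of $F$, and the variance of that smoothing is determined by the schedule. A sequence of descent and ascent steps with total weight zero therefore produces a difference between two levels of smoothing. We arrange $\log n$ such differences so that they telescope.

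## 2 Related Work

Ahn et al. (2020) and Mishchenko et al. (2020) weakened the assumptions behind the $n/T^2$ upper bound. Cha et al. (2023) sharpened the lower bound in the condition number, and proved an $\Omega(1/T^2)$ bound for arbitrary permutations. These lower bounds concern constant positive steps. Emmanouilidis (2027) surveys the area.

Several modifications of SGDo exploit higher-order smoothness. They include explicit bias removal (Gürbüzbalaban et al., 2021), reversing every second epoch (Rajput et al., 2022; Shaw and Whalley, 2025), and Richardson–Romberg extrapolation (Emmanouilidis et al., 2026). Other methods use more information than an oblivious schedule has. GraB (Lu et al., 2022) builds its permutations from observed gradients and attains $\tilde O(H^2/T^2)$, where $H$ is a herding constant. Methods that store a full gradient converge linearly (Johnson and Zhang, 2013). Our question is about the reach of update (1) alone.

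Negative steps are classical in high-order splitting methods (Yoshida, 1990; Suzuki, 1991), and Shugart and Altschuler (2025) use them for min-max problems. Our telescoping over scales resembles multilevel Monte Carlo (Giles, 2008). Our analysis also borrows the epoch decomposition of HaoChen and Sra (2019), the coupling of Nagaraj et al. (2019), and the normal approximation method of Bonis (2020).

## 3 Preliminaries and Notation

Let $n\ge2$, and let $x^*$ be the minimizer of $F$.

**Assumption 1** (Strong Convexity). $F$ is $\mu$-strongly convex.

**Assumption 2** (Lipschitz Gradients). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3** (Gradients at the Minimizer). The vectors $g_i:=\nabla f_i(x^*)$ satisfy $\|g_i\|\le G$.

The components need not be convex. Note that $\sum_i g_i=0$. We write
$$\Sigma=\frac1n\sum_i g_ig_i^\top,\qquad r=\operatorname{rank}\Sigma\le\min\{d,n-1\},\qquad \ell=2+\lceil\log_2n\rceil .$$
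We use the standard fact that the sum of $k$ vectors, drawn without replacement from $n$ centered vectors, has covariance
$$\beta(k):=\frac{k(n-k)}{n-1}$$
times the covariance of a single draw.

## 4 Faster Rates for General Smooth Sums

Fix $\alpha>0$. We write schedules as words. The letter $i$ denotes a step on $f_i$ with step size $\alpha$, and $\bar i$ denotes a step on $f_i$ with step size $-\alpha$. If $P$ is a list of indices, then $\bar P$ is the same list with every entry barred.

**One round of signed SGDo.** Draw a uniform permutation $\sigma$ of $[n]$. Independently, draw a list $J=(j_1,\dots,j_n)$ of independent uniform indices. Put $b_k=\lfloor k^2/n\rfloor$ and $J_k=(j_s:b_{k-1}<s\le b_k)$. Then run three phases.

1. Run $\sigma(1)\,J_1\,\sigma(2)\,J_2\cdots\sigma(n)\,J_n$.
2. Run the word of Phase 1 backwards, barring the entries that come from $J$.
3. Run $\mathrm{Split}(J)$.

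Here $\mathrm{Split}(R)$ is empty if $R$ has one entry. Otherwise, cut $R=PQ$ with $|P|=\lceil|R|/2\rceil$ and set
$$\mathrm{Split}(R)=P\,\bar Q\,\bar P\,Q\;\mathrm{Split}(P)\;\mathrm{Split}(Q).$$
We call $P\bar Q\bar PQ$ a *block*.

Phases 1 and 2 have $2n$ steps each. Phase 3 has $\lceil\log_2n\rceil$ levels of at most $2n$ steps. The length $N$ of a round therefore depends only on $n$, and $4n\le N\le2n\ell$. Each entry of $J$ is used equally often with both signs, so a round consists of two epochs together with steps of total weight zero. Signed SGDo runs $K$ independent rounds and returns the last iterate. Thus $T=NK$.

**Theorem 1.** *Under Assumptions 1–3, run signed SGDo with*
$$\alpha=\frac{\log T}{\mu nK},\qquad K\ge32\,\frac{L^2}{\mu^2}\,\ell^2\log T.$$
*Then*
$$\mathbb E\|x_T-x^*\|^2=\tilde O\left(\frac r{T^2}+\frac{n^2}{T^3}\right).$$

Appendix A gives the explicit bound. Up to logarithms, the rate improves on $n/T^2$ by the factor $\min\{n/r,\,T/n\}$.

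### 4.1 Sketch of proof for Theorem 1

The theorem follows by iterating a bound for one round. Up to factors of $r$ and $\ell$, this bound has the form of Lemma 1 of Rajput et al. (2020), which requires $F$ to be quadratic.

**Lemma 1.** *If $\alpha\le\mu/(32L^2n\ell^2)$, then a round started at a fixed point $x_0$ satisfies*
$$\mathbb E\|x_N-x^*\|^2\le(1-2n\alpha\mu)\|x_0-x^*\|^2+256\,\ell^4r\,n\alpha^3\frac{L^2G^2}{\mu}+64\,\ell^2n^3\alpha^4L^2G^2 .$$

Divide the two error terms by the contraction $2n\alpha\mu$. This leaves terms of order $r\alpha^2$ and $n^2\alpha^3$, and $\alpha=\tilde O(1/T)$ gives the theorem. The second term comes from a crude bound on the movement within a round. The main work concerns the first term, which measures how far the expected effect of a round is from a full gradient step.

### 4.2 A round undoes its own smoothing

Fix the starting point $x_0$ of a round. Let $\epsilon_t\in\{\pm1\}$ be the sign of step $t$, which is deterministic. Define
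$$U_t=\sum_{s\le t}\epsilon_sg_{i_s},\qquad \hat x_t=x_0-\alpha U_t .$$
The point $\hat x_t$ is our approximation to $x_t$. At every time,
$$U_t=\sum_{a\in A_t}g_{\sigma(a)}+\sum_{s=1}^nc_{t,s}\,g_{j_s}\tag{2}$$
for a deterministic set $A_t\subseteq[n]$ and deterministic coefficients $c_{t,s}\in\{0,\pm1\}$.

Indeed, in Phase 1 the set $A_t$ consists of the positions of $\sigma$ used so far. In Phase 2 it consists of the positions used twice, because the first pass sums to zero. In Phase 3 it is empty. All the $c_{t,s}$ return to zero at the end of Phase 2 and at the end of each block. In particular, $U_N=0$.

By (2), $U_t$ is centered with covariance $v_t\Sigma$, where
$$v_t=\beta(|A_t|)+\#\{s:c_{t,s}\ne0\}\le2n .$$
Define the smoothed gradient
$$\psi(v)=\mathbb E\,\nabla F(x_0-\alpha\sqrt v\,\Xi),\qquad \Xi\sim\mathcal N(0,\Sigma).$$
The next two lemmas show that step $t$ sees approximately $\psi(v_{t-1})$.

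**Lemma 2.** $\ \|\mathbb E\nabla f_{i_t}(\hat x_{t-1})-\mathbb E\nabla F(\hat x_{t-1})\|\le2\alpha LG$ *for every $t$.*

**Lemma 3.** $\ \|\mathbb E\nabla F(\hat x_t)-\psi(v_t)\|\le6\alpha LG\,\ell\sqrt r$ *for every $t$.*

The vector $\psi(v)$ can differ from $\nabla F(x_0)$ by order $\alpha LG\sqrt v$. For $v$ of order $n$, this is the drift behind the $n/T^2$ lower bound. The schedule is designed to make these differences cancel.

**Lemma 4.** $\ \big\|\sum_{t=1}^N\epsilon_t\psi(v_{t-1})-2n\nabla F(x_0)\big\|\le4\alpha LGN.$

To see why, put $\Psi(m)=\sum_{k=1}^m\psi(k)$. After $k$ steps of a permutation, the variance parameter is about $k-k^2/n$. The lists $J_k$ raise it to about $k$, so Phases 1 and 2 contribute about $2\Psi(n)$.

A block descends while the variance is low and ascends while it is high. If $|P|=p$ and $|Q|=q$, it contributes about
$$2\big[\Psi(p)+\Psi(q)-\Psi(p+q)\big].$$
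Each block thus replaces one long stretch of accumulated noise by two stretches of half the length. At the bottom of the recursion, $2\Psi(n)$ has become $2n\psi(1)$, which is close to $2n\nabla F(x_0)$. This cancellation does not depend on the shape of $\psi$.

## 5 Lower Bounds for General Schedules

Signed SGDo both revisits components and takes negative steps. Our first lower bound shows that revisiting components and varying the size of the descent steps are not enough. We use the construction of Rajput et al. (2020). For even $n$ and signs $s\in\{\pm1\}^n$ with $\sum_is_i=0$, let
$$f_i(x)=F(x)-s_ix,\qquad F(x)=\begin{cases}x^2/2,&x\ge0,\\ 3x^2/2,&x<0.\end{cases}\tag{3}$$
Here $\mu=G=1$, $L=3$ and $x^*=0$.

**Theorem 2.** *Let $n$ be even, $T\ge n$ and $x_0=1$. For every distribution over schedules with $0\le\alpha_t\le1/2$, some choice of $s$ in (3) gives*
$$\mathbb E|x_T-x^*|^2\ge2^{-22}\,\frac n{T^2}.$$

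When no step is negative, every excursion from the minimizer adds drift in the same direction. Appendix B shows that no oblivious schedule can keep these excursions short. For $T\ge n^2$, Theorems 1 and 2 separate signed schedules from these nonnegative ones by a factor $\tilde\Omega(n)$ on the same family of functions.

Our second lower bound concerns the dimension. Consider schedules with
$$|\alpha_t|\le\tfrac14\quad\text{for all }t,\qquad \sum_{t=a}^b\alpha_t\ge-1\quad\text{for all }a\le b.\tag{4}$$

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $m\ge2$ divide $n$, and let $T\ge m^{5/4}$. There are $\frac12$-strongly convex, $3$-smooth functions $f_1,\dots,f_n$ on $\mathbb R^{m+1}$, with $G\le1$ and $\|x^*\|\le1$, such that every schedule satisfying (4) and started at $x_0=0$ has*
$$\|x_T-x^*\|^2\ge c\,\frac m{T^2}.$$

The schedule here may be chosen with full knowledge of the functions. The construction, given in Appendix C, makes the component gradients nearly tangent to a paraboloid. A tangent step of either sign moves away from the convex region that the paraboloid bounds. A small perturbation then places the minimizer at depth of order $\sqrt m/T$ inside that region.

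Signed SGDo with the parameters of Theorem 1 satisfies (4) on these functions. Complete rounds have positive total step size, and a window contains at most two incomplete rounds, which contribute at least $-2N\alpha\ge-1$. Hence Theorem 1 is optimal up to logarithms among schedules satisfying (4), whenever both theorems apply and $T\ge n^2/m$.

### 5.1 Discussion on possible improvements

We have not shown that the term $n^2/T^3$ is necessary for signed schedules, so the optimal rate for $T<n^2/d$ remains open. Our lower bounds also leave out very large steps and long periods of net ascent. Finally, the logarithmic factors in Theorem 1 are large. The improvement is asymptotic, and we make no claim about performance at practical values of $n$.

## 6 Conclusions and Future Work

The gap between quadratic and general smooth objectives is not inherent in the SGD update. In fixed dimension, one oblivious pattern of descent and ascent steps gives the quadratic rate of SGDo on every smooth strongly convex sum. Descent steps of size at most $1/L$ cannot do this, and within the class (4) a cost linear in the dimension is unavoidable.

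Lemmas 2–4 do not use convexity. It would be interesting to apply the same correction to nonconvex problems, and to Langevin sampling with shuffled data.

## A Proof of Theorem 1

**Theorem 1 (Formal version).** *Under Assumptions 1–3, let $T=NK$, $\alpha=\log T/(\mu nK)$ and $K\ge32(L/\mu)^2\ell^2\log T$. Then*
$$\mathbb E\|x_T-x^*\|^2\le\frac{\|x_0-x^*\|^2}{T^2}+\frac{L^2G^2}{\mu^4}\left(\frac{2^9\,r\,\ell^6\log^2T}{T^2}+\frac{2^8\,n^2\ell^5\log^3T}{T^3}\right).$$

*Proof.* The condition on $K$ is exactly the step size condition of Lemma 1. Apply that lemma to each round, conditionally on its starting point. Since $(1-2n\alpha\mu)^K\le T^{-2}$ and $\sum_{k\ge0}(1-2n\alpha\mu)^k=1/(2n\alpha\mu)$, we get
$$\mathbb E\|x_T-x^*\|^2\le\frac{\|x_0-x^*\|^2}{T^2}+128\,\ell^4r\alpha^2\frac{L^2G^2}{\mu^2}+32\,\ell^2n^2\alpha^3\frac{L^2G^2}{\mu}.$$
Finally, $T\le2n\ell K$ gives $\alpha\le2\ell\log T/(\mu T)$. ∎

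### A.1 Proof of Lemma 1

Translate so that $x^*=0$. If $r=0$, then all $g_i$ vanish and we take $G=0$. Put
$$\gamma=\alpha LN,\qquad \theta=n\alpha\mu,\qquad M^2=\|x_0\|^2+2n\alpha^2G^2 .$$
The step size condition and $N\le2n\ell$ give $8\gamma^2\le\theta\le1/32$. Write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$.

Since $U_t$ is centered and $\mathbb E\|U_t\|^2\le2nG^2$, we have $|\hat x_t|_2\le M$. Moreover,
$$x_t-\hat x_t=-\alpha\sum_{s\le t}\epsilon_s\big(\nabla f_{i_s}(x_{s-1})-\nabla f_{i_s}(0)\big),$$
so $|x_t-\hat x_t|_2\le\gamma\max_{s\le N}|x_s|_2$. As $\gamma\le1/2$, it follows that $\max_{s\le N}|x_s|_2\le2M$, and hence
$$|x_t-\hat x_t|_2\le2\gamma M.\tag{5}$$
In particular $|x_N-x_0|_2\le2\gamma M$, because $\hat x_N=x_0$.

Next, $\mathbb E[x_N-x_0]=-\alpha\sum_t\epsilon_t\mathbb E\nabla f_{i_t}(x_{t-1})$. Replace $x_{t-1}$ by $\hat x_{t-1}$ using (5), and then apply Lemmas 2, 3 and 4 in turn. This gives $\mathbb E[x_N-x_0]=-2n\alpha\nabla F(x_0)+e$, where, since $\ell\ge3$,
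$$\|e\|\le2\gamma^2M+\gamma\alpha G\,(2+6\ell\sqrt r+4)\le2\gamma^2M+8\gamma\alpha G\ell\sqrt r .$$
Now expand the square, using $\langle x_0,\nabla F(x_0)\rangle\ge\mu\|x_0\|^2$ and $\|x_0\|\le M$:
$$\mathbb E\|x_N\|^2\le(1-4\theta)\|x_0\|^2+8\gamma^2M^2+16\gamma\alpha G\ell\sqrt r\,\|x_0\| .$$
The second term is at most $\theta\|x_0\|^2+16n\gamma^2\alpha^2G^2$. By the AM–GM inequality, the third is at most $\theta\|x_0\|^2+64\gamma^2\alpha^2G^2\ell^2r/\theta$. Substituting $\gamma\le2\alpha Ln\ell$ proves the lemma. ∎

### A.2 Proof of Lemma 2

This is the coupling of Nagaraj et al. (2019), in the form used by Rajput et al. (2020) and Li (2026).

Let $I$ be uniform on $[n]$ and independent of $(\sigma,J)$. If step $t$ uses the entry $j_s$, replace $j_s$ by $I$. If it uses $\sigma(a)$, swap the values $\sigma(a)$ and $I$ in $\sigma$. The second operation swaps position $a$ with a uniform position independent of $\sigma$. So in both cases the modified pair has the same law as $(\sigma,J)$.

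In the modified round, step $t$ uses $f_I$. By (2), the modified sum $U'_{t-1}$ satisfies $\|U'_{t-1}-U_{t-1}\|\le2G$. Therefore
$$\mathbb E\nabla f_{i_t}(\hat x_{t-1})=\mathbb E\nabla f_I(x_0-\alpha U'_{t-1})$$
is within $2\alpha LG$ of $\mathbb E\nabla f_I(\hat x_{t-1})=\mathbb E\nabla F(\hat x_{t-1})$. ∎

### A.3 Proof of Lemma 3

For sums of independent identically distributed vectors, a bound of this order is due to Zhai (2018). We also need signed sums and sampling without replacement, so we give a direct proof by the exchangeable-pair interpolation of Bonis (2020). See Fang and Koike (2022) and Ye and Austern (2025) for related uses of that method.

Assume $r\ge1$, since otherwise there is nothing to prove. Identify the span of the $g_i$ with $\mathbb R^r$, so that $\Sigma$ is invertible. Below, $Z$ is an independent standard Gaussian vector in $\mathbb R^r$.

**Claim 1.** *Let $(\xi,\xi')$ be an exchangeable pair in a finite set. Let $W=W(\xi)\in\mathbb R^r$ and $\Delta=W(\xi')-W(\xi)$. Suppose that $\|\Delta\|\le b$ and $\mathbb E[\Delta\mid\xi]=-\lambda W$, with $b,\lambda>0$. For $V\succ0$, put*
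$$\hat V=\frac{\mathbb E[\Delta\Delta^\top\mid\xi]}{2\lambda},\qquad \mathcal E=\mathbb E\|(\hat V-V)V^{-1/2}\|_F .$$
*Then every $1$-Lipschitz $\phi:\mathbb R^r\to\mathbb R$ satisfies*
$$|\mathbb E\phi(W)-\mathbb E\phi(V^{1/2}Z)|\le2\mathcal E+b\sqrt r\Big(2+\tfrac12\log\big(1+\|V\|/b^2\big)\Big).$$

We apply the claim with $b=2G$ to each of the two sums in (2), omitting a sum if it is identically zero. The matrices $X_i=(g_ig_i^\top-\Sigma)\Sigma^{-1/2}$ have mean zero, and
$$\frac1n\sum_i\|X_i\|_F^2\le\frac1n\sum_i\|g_i\|^2\,g_i^\top\Sigma^{-1}g_i\le G^2r.\tag{6}$$

*The independent sum.* Let $W=\sum_{s\in S}c_sg_{j_s}$ with $c_s=\pm1$ and $|S|=m\ge1$. Form the pair by resampling $j_s$ for a uniform $s\in S$. Then $\lambda=1/m$. With $V=m\Sigma$,
$$\hat V-V=\frac12\sum_{s\in S}(g_{j_s}g_{j_s}^\top-\Sigma).$$
Independence and (6) give $\mathcal E\le G\sqrt r/2$.

*The sum without replacement.* Let $W=\sum_{i\in S}g_i$, where $S$ is a uniform $k$-subset of $[n]$ and $0<k<n$. Form the pair by exchanging a uniform element of $S$ with a uniform element outside $S$. Then $\lambda=n/(k(n-k))$. With $Q=\sum_{i\in S}g_ig_i^\top$,
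$$\mathbb E[\Delta\Delta^\top\mid S]=\frac Qk+\frac{n\Sigma-Q}{n-k}+\frac{2WW^\top}{k(n-k)} .$$
Taking $V=\beta(k)\Sigma=\mathbb EWW^\top$, we obtain
$$\hat V-V=\frac{n-2k}{2n}(Q-k\Sigma)+\frac1n(WW^\top-V).$$
By (6), $\mathbb E\|\sum_{i\in S}X_i\|_F^2\le\beta(k)G^2r$. So the first term contributes at most $G\sqrt r/2$ to $\mathcal E$. For the second term, $\|W\|\le\min\{k,n-k\}G\le nG/2$ gives
$$\mathbb E\|(WW^\top-V)V^{-1/2}\|_F^2\le\mathbb E\big[\|W\|^2\,W^\top V^{-1}W\big]\le n^2G^2r/4 .$$
Hence $\mathcal E\le G\sqrt r$.

In both cases $\|V\|\le nG^2$, so the bound in Claim 1 is at most $G\sqrt r\,(6+\log n)\le3G\ell\sqrt r$. The two sums are independent, so we may replace them by Gaussians one after the other. This gives
$$|\mathbb E\phi(U_t)-\mathbb E\phi(\sqrt{v_t}\,\Xi)|\le6G\ell\sqrt r .$$
Apply this to $\phi(u)=\langle e,\nabla F(x_0-\alpha u)\rangle/(\alpha L)$ and take the supremum over unit vectors $e$. ∎

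#### A.3.1 Proof of Claim 1

By mollification, we may assume that $\phi$ is smooth. For $s\in[0,1]$, define
$$\Gamma_s=b^2I+(1-s^2)V,\qquad \phi_s(x)=\mathbb E\phi(x+\Gamma_s^{1/2}Z),\qquad H(s)=\mathbb E\phi_s(sW).$$
Then $H(1)$ is within $b\sqrt r$ of $\mathbb E\phi(W)$, and $H(0)$ is within $b\sqrt r$ of $\mathbb E\phi(V^{1/2}Z)$. The heat equation gives
$$H'(s)=\mathbb E\langle W,\nabla\phi_s(sW)\rangle-s\,\mathbb E\operatorname{tr}\big(V\nabla^2\phi_s(sW)\big).$$

Fix $s<1$, write $\Gamma=\Gamma_s$, and put $Y=\nabla\phi(sW+\Gamma^{1/2}Z)$, so that $\|Y\|\le1$. By Gaussian integration by parts, the expected trace equals $\mathbb E\langle Y,V\Gamma^{-1/2}Z\rangle$. By exchangeability, the first term of $H'(s)$ equals
$$\frac1{2\lambda}\,\mathbb E\big\langle\Delta,\nabla\phi_s(sW+s\Delta)-\nabla\phi_s(sW)\big\rangle .$$

Let $w=s\Gamma^{-1/2}\Delta$, so that $\|w\|\le1$, and let
$$R_w=e^{\langle w,Z\rangle-\|w\|^2/2}-1-\langle w,Z\rangle .$$
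Shifting the Gaussian density by $w$ shows that
$$\nabla\phi_s(sW+s\Delta)-\nabla\phi_s(sW)=\mathbb E_Z\big[Y(\langle w,Z\rangle+R_w)\big].$$
Consequently,
$$H'(s)=\mathbb E\big\langle Y,\ s(\hat V-V)\Gamma^{-1/2}Z+B\big\rangle,\qquad B=\frac{\mathbb E[\Delta R_w\mid\xi,Z]}{2\lambda}.$$

For $w,\tilde w$ in the unit ball,
$$\mathbb E_Z[R_wR_{\tilde w}]=e^{\langle w,\tilde w\rangle}-1-\langle w,\tilde w\rangle\in\big[0,\langle w,\tilde w\rangle^2\big].$$
Expand $\|B\|^2$ using a copy $(\tilde\Delta,\tilde w)$ of $(\Delta,w)$ that is conditionally independent given $\xi$. We get
$$\mathbb E[\|B\|^2\mid\xi]\le\frac{b^2}{4\lambda^2}\mathbb E[\langle w,\tilde w\rangle^2\mid\xi]=b^2s^4\|\Gamma^{-1/2}\hat V\Gamma^{-1/2}\|_F^2 .$$
Now write $\hat V=(\hat V-V)+V$, and use $\Gamma\succeq b^2I$ and $\Gamma\succeq(1-s^2)V$:
$$|H'(s)|\le2s\,\mathbb E\|(\hat V-V)\Gamma^{-1/2}\|_F+bs\|\Gamma^{-1}V\|_F\le\frac{2s\,\mathcal E}{\sqrt{1-s^2}}+\frac{b\sqrt r\,s\|V\|}{b^2+(1-s^2)\|V\|}.$$
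The right side integrates over $[0,1]$ to $2\mathcal E+\frac12b\sqrt r\log(1+\|V\|/b^2)$. Adding the two endpoint errors proves the claim. ∎

### A.4 Proof of Lemma 4

Since $\mathbb E\|\Xi\|\le G$,
$$\|\psi(v)-\psi(v')\|\le\alpha LG\,|\sqrt v-\sqrt{v'}|\le\alpha LG\sqrt{|v-v'|}.\tag{7}$$

*Phases 1 and 2.* Consider a step $t$ that belongs to the group $\sigma(k)J_k$, in either phase. Since $\beta(k')=\beta(n-k')$, we have $v_{t-1}=\beta(k')+m$ for some $k'\in\{k-1,k\}$ and $b_{k-1}\le m\le b_k$. Now
$$0\le\beta(k')-\big(k'-k'^2/n\big)\le\tfrac12,\qquad |m-k'^2/n|\le3 .$$
Thus $|v_{t-1}-k|\le5$. By (7), replacing $\psi(v_{t-1})$ by $\psi(k)$ costs at most $3\alpha LG$ per step. Over the two phases, the signs in group $k$ sum to $2$. After the replacement, these phases therefore contribute exactly $2\Psi(n)$.

*Phase 3.* Consider a block with $|P|=p$ and $|Q|=q$. The parameter $v_t$ moves in unit steps as follows:

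| Part | $P$ | $\bar Q$ | $\bar P$ | $Q$ |
|---|---|---|---|---|
| Sign | $+$ | $-$ | $-$ | $+$ |
| $v_t$ | $0\to p$ | $p\to p+q$ | $p+q\to q$ | $q\to0$ |

Replace $v_{t-1}$ by $\max\{v_{t-1},v_t\}$, at a cost of at most $\alpha LG$ per step. The block then contributes exactly
$$\Psi(p)-[\Psi(p+q)-\Psi(p)]-[\Psi(p+q)-\Psi(q)]+\Psi(q)=2[\Psi(p)+\Psi(q)-\Psi(p+q)].$$
These contributions telescope over the recursion tree to $2n\Psi(1)-2\Psi(n)$.

The three phases together give $2n\psi(1)$. By (7), this is within $2n\alpha LG$ of $2n\psi(0)=2n\nabla F(x_0)$. The total error is at most $(3N+2n)\alpha LG\le4N\alpha LG$. ∎

## B Proof of Theorem 2

Fix a deterministic schedule, and let $s$ be uniform among balanced sign vectors. Put $a_t=\mathbb E|x_t|$ and $a=a_T$. We show that $a\ge2^{-11}\sqrt n/T$. The theorem then follows by Jensen's inequality, averaging over the schedule, and choosing the worst $s$.

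Since $F'(x)=2x-|x|$, the update is
$$x_t=(1-2\alpha_t)x_{t-1}+\alpha_t|x_{t-1}|+\alpha_ts_{i_t}.$$
With $e_1,\dots,e_n$ the standard basis of $\mathbb R^n$, define
$$w_t=\prod_{k=t+1}^T(1-2\alpha_k)\in[0,1],\qquad p_t=w_t\alpha_t,\qquad P=\sum_{t=1}^Tp_t,\qquad u_t=\sum_{k\le t}p_ke_{i_k}.$$
Since $w_t-w_{t-1}=2p_t$, we have $w_0+2P=1$. Unrolling the update gives
$$w_tx_t=w_0+\sum_{k\le t}p_k|x_{k-1}|+\langle u_t,s\rangle.\tag{8}$$
Taking expectations at $t=T$ yields
$$a\ge w_0+\sum_tp_ta_{t-1}.\tag{9}$$
All the $p_t$ are nonnegative, so (8) and (9) imply $\mathbb E|\langle u_t,s\rangle|\le a_t+a$ for every $t$.

Let $M_t=\min_c\sum_i|u_{t,i}-c|$. This measures how unevenly the components have been used. Generate $s$ by drawing a uniform perfect matching of $[n]$ and giving each pair opposite signs by an independent fair coin. The Khinchin inequality states that $\mathbb E|\sum_k\pm z_k|\ge(\frac12\sum_kz_k^2)^{1/2}$ for independent fair signs (Szarek, 1976). Together with Cauchy–Schwarz, it gives
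$$\mathbb E|\langle u_t,s\rangle|\ge\frac1{\sqrt n}\,\mathbb E\sum_{\text{pairs }\{i,j\}}|u_{t,i}-u_{t,j}|=\frac{\sum_{i,j}|u_{t,i}-u_{t,j}|}{2\sqrt n\,(n-1)}\ge\frac{M_t}{2\sqrt n}.$$
Hence $M_t\le2\sqrt n\,(a_t+a)$. Using (9) and $P\le1/2$, we conclude that
$$M_T\le4\sqrt n\,a,\qquad \sum_tp_tM_{t-1}\le3\sqrt n\,a.\tag{10}$$

**Lemma 5.** $\ \sum_tp_tM_{t-1}\ge\dfrac n{32T}\,(P-M_T)_+^2 .$

If $a\ge1/(32\sqrt n)$, we are done, because $T\ge n$. Otherwise (9) gives $w_0\le1/4$, so $P\ge3/8$, and (10) gives $M_T\le1/8$. Lemma 5 and (10) then yield $3\sqrt n\,a\ge n/(512T)$. Thus $a\ge2^{-11}\sqrt n/T$. ∎

### B.1 Proof of Lemma 5

For $c\ge0$, let $\nu_t(c)=\#\{i:u_{t,i}>c\}$. The minimum defining $M_t$ is attained at a median, so
$$M_t=\int_0^\infty\min\{\nu_t(c),\,n-\nu_t(c)\}\,dc .$$
Step $t$ raises the count $\nu_{t-1}(c)$ by one on an interval $I_t$ of length $p_t$, and leaves it unchanged elsewhere. Put
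$$\xi_t=\int_{I_t}\min\{\nu_{t-1}(c),\,n-\nu_{t-1}(c)\}\,dc .$$
Then $\xi_t\le M_{t-1}$ and $\xi_t\le np_t/2$, so $p_tM_{t-1}\ge2\xi_t^2/n$.

Let $\lambda$ be the length of $\{c\ge0:\nu_T(c)>n/2\}$. At each such $c$, the count is raised once from each of the values $0,1,\dots,n/2$. Hence $\sum_t\xi_t\ge\lambda n^2/8$. Also $P=\int_0^\infty\nu_T\le M_T+n\lambda$. Therefore $\sum_t\xi_t\ge\frac n8(P-M_T)_+$, and Cauchy–Schwarz gives
$$\sum_tp_tM_{t-1}\ge\frac2{nT}\Big(\sum_t\xi_t\Big)^2\ge\frac n{32T}(P-M_T)_+^2.\qquad∎$$

## C Proof of Theorem 3

We construct $m$ functions and repeat each of them $n/m$ times. Write $x=(y,z)\in\mathbb R^m\times\mathbb R$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\zeta(s)=s\chi(s)$.

We choose three small universal constants $\varepsilon$, $\eta$ and $c_0$, in that order. Constants in $O(\cdot)$ may depend on $\chi$ and $\varepsilon$, and on nothing else.

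**The unperturbed functions.** Let $u_i=e_i-\frac1m\mathbf 1\in\mathbb R^m$. These vectors sum to zero, and $\frac12\le\|u_i\|^2\le1$. Define
$$q(x)=z+\tfrac12\|y\|^2,\qquad \theta(x)=e^{-z}\chi(\|y\|^2e^{-2z})\,\chi(q),$$
$$f_i^0(x)=\tfrac12\|y\|^2+z^2-\varepsilon\,\theta(x)\langle u_i,y\rangle .$$
The factor $\theta$ is a fixed smooth function of $(\|y\|^2,z)$, and its support lies in a ball whose radius does not depend on $m$. So we can fix $\varepsilon\le1/4$ such that the last term of $f_i^0$ has gradient, Hessian, and derivative along $\nabla q=(y,1)$ all bounded in norm by $1/4$.

Where $|q|\le1$, that term is a function of $ye^{-z}$, whose derivative along $(y,1)$ is zero. Therefore
$$\langle\nabla q,\nabla f_i^0\rangle=2q\ \text{ if }|q|\le1,\qquad |\langle\nabla q,\nabla f_i^0\rangle-2q|\le\tfrac14\ \text{ everywhere}.\tag{11}$$

**The perturbation.** Let $\tau=c_0/T$ and $\rho=\tau\sqrt m$, with $c_0\le\varepsilon/16$. Since $T\ge m^{5/4}$,
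$$\rho\le m\tau\le c_0,\qquad m^2\rho\tau\le1.\tag{12}$$
Define
$$\omega(y)=\chi\!\left(\frac{200\|y\|^2}{\varepsilon^2}\right),\qquad S(y)=\sum_{a=1}^m\zeta(y_a/\tau),\qquad k(y)=\frac1m\sum_{a=1}^m\zeta'(y_a/\tau),$$
$$B(x)=\eta\rho^2\,\zeta(q/\rho)\,k(y)\,\frac{\omega(y)\theta(x)}{1+\|y\|^2},\qquad f_i=f_i^0+B .$$
Note that $\omega$ vanishes for $\|y\|\ge\varepsilon/10$.

We have $k=O(1)$ and $\|\nabla k\|=O(1/\rho)$. The Hessian of $k$ is diagonal, with norm $O(1/(m\tau^2))=O(1/\rho^2)$. The same three bounds hold for $\zeta(q/\rho)$ on the support of $\omega$. The last factor of $B$ and its first two derivatives are $O(1)$. Hence $\|\nabla B\|=O(\eta\rho)$ and $\|\nabla^2B\|=O(\eta)$. For small $\eta\le1$,
$$\|\nabla^2B\|\le\tfrac14,\qquad |\langle\nabla q,\nabla B\rangle|\le\tfrac\rho2 .\tag{13}$$
In particular, each $f_i$ is $\frac12$-strongly convex and $3$-smooth.

**The minimizer.** The average $F=\frac12\|y\|^2+z^2+B$ is even in $y$, so $y^*=0$. For $|z|\le\rho$, we have $F(0,z)=z^2+\eta\rho ze^{-z}$. Its derivative is negative at $-\eta\rho$ and positive at $-\eta\rho/2$. Thus
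$$-\eta\rho\le z^*=q(x^*)\le-\eta\rho/2.\tag{14}$$
This gives $\|x^*\|\le1$. Also $\|\nabla f_i(x^*)\|=\|\nabla(f_i-F)(x^*)\|\le1/4$.

**The potential.** Let
$$\delta(x)=q(x)-\frac\eta\varepsilon\,\rho\tau\,\omega(y)S(y).$$
Since $|S|\le2m$, (12) gives
$$|\delta-q|\le2\eta m\rho\tau/\varepsilon\le\eta\rho/8.\tag{15}$$

**Lemma 6.** *There is $C=O(1)$ such that the following holds for all small enough $\eta$. Let $x^+=x-\alpha\nabla f_i(x)$ with $|\alpha|\le1/4$.*

1. *If $q(x)>\rho$, then $\delta(x^+)\ge0$.*
2. *If $|q(x)|\le\rho$, then $\delta(x^+)\ge(1-2\alpha)\delta(x)-C\eta\rho\tau$.*

Define $E_0=0$ and $E_t=(1-2\alpha_t)E_{t-1}+C\eta\rho\tau$. By (4), every product of consecutive factors $1-2\alpha_t$ lies in $(0,e^2]$. So for small $c_0$ and all $t\le T$,
$$0\le E_t\le e^2Cc_0\,\eta\rho\le\eta\rho/8 .$$

We show by induction that $\delta(x_t)\ge-E_t$. This holds at $x_0=0$. If it holds at time $t-1$, then (15) gives $q(x_{t-1})\ge-\eta\rho/4\ge-\rho$. One of the two parts of Lemma 6 therefore applies, and it gives the inequality at time $t$.

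It follows that $q(x_T)\ge-\eta\rho/4$. With $R=\|x_T-x^*\|$, (14) now gives
$$\eta\rho/4\le q(x_T)-q(x^*)\le R+R^2/2 .$$
Hence $R\ge\eta\rho/6=\eta c_0\sqrt m/(6T)$. ∎

### C.1 Proof of Lemma 6

Let $v=\nabla f_i(x)$, and let $v_y$ be its $y$-component. A superscript $+$ denotes evaluation at $x^+$. We have the exact identity
$$q^+=q-\alpha\langle\nabla q,v\rangle+\tfrac12\alpha^2\|v_y\|^2.\tag{16}$$

**Case 1: $q>\rho$.** By (11) and (13), $|\langle\nabla q,v\rangle|\le3q$. So $q^+\ge q/4>\rho/4$, and (15) gives $\delta^+\ge0$.

**Case 2: $|q|\le\rho$ and $\|y\|>\varepsilon/5$.** Here $\delta=q$, and $B$ vanishes near $x$. By (11) and (16),
$$q^+=(1-2\alpha)\delta+\tfrac12\|y^+-y\|^2 .$$
If $\omega^+=0$, then $\delta^+=q^+$. Otherwise $\|y^+-y\|\ge\varepsilon/10$, and for small $\eta$ the last term exceeds the bound in (15). Either way, $\delta^+\ge(1-2\alpha)\delta$.

**Case 3: $|q|\le\rho$ and $\|y\|\le\varepsilon/5$.** Here $|z|\le0.1$, and $\theta=e^{-z}$ near $x$. The function $B$ is even in each coordinate $y_a$, so (13) gives $|\partial_aB|\le|y_a|/4$. Thus, for $a\in[m]$,
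$$v_a=\lambda_ay_a-\varepsilon\theta\,(u_i)_a\qquad\text{with }\lambda_a\in[3/4,5/4].$$
In particular, $\varepsilon/4\le\|v_y\|=O(1)$.

We first compute the change in $q$. We have $\zeta'(q/\rho)=1$ and $\|\nabla q\|^2=1+\|y\|^2$. Also $\langle y,\nabla k\rangle=O(1)$, because $s\zeta''(s)$ is bounded. The product rule therefore gives
$$\langle\nabla q,\nabla B\rangle=\eta\rho\,k\omega\theta+O(\eta\rho^2).$$
By (11) and (16),
$$q^+\ge(1-2\alpha)q-\alpha\eta\rho\,k\omega\theta+\frac{\varepsilon^2\alpha^2}{32}-O(\eta\rho^2|\alpha|).\tag{17}$$

Next we compute the change in $S$. Put $h=\alpha\varepsilon\theta/(m\tau)$. For $a\ne i$,
$$y_a^+/\tau=(1-\alpha\lambda_a)\,y_a/\tau-h .$$
Since $s\zeta'(s)$ and $s\zeta''(s)$ are bounded, multiplying the argument by $1-\alpha\lambda_a\in[\frac12,\frac32]$ changes $\zeta$ and $\zeta'$ by $O(|\alpha|)$. Taylor expansion in $h$ then gives
$$\zeta(y_a^+/\tau)=\zeta(y_a/\tau)-h\,\zeta'(y_a/\tau)+O(|\alpha|+h^2).$$
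For $a=i$, the same identity holds with error $O(1+h^2)$, because $\zeta$ and $\zeta'$ are bounded. Sum over $a$, and use $mh^2=O(\alpha^2/\rho^2)$, $|\omega^+-\omega|=O(|\alpha|)$ and $|S^+|\le2m$. We obtain
$$\omega^+S^+=\omega S-\frac{\alpha\varepsilon}{\tau}\,k\omega\theta+O\!\left(1+m|\alpha|+\frac{\alpha^2}{\rho^2}\right).\tag{18}$$

Subtract $\eta\rho\tau/\varepsilon$ times (18) from (17). The terms containing $k\omega\theta$ cancel. Since $\tau\le\rho$, $\rho^2\le m\rho\tau$ and $|\delta-q|=O(\eta m\rho\tau)$, we get
$$\delta^+\ge(1-2\alpha)\delta+\frac{\varepsilon^2\alpha^2}{32}-\eta\,O\big(\rho\tau+m\rho\tau|\alpha|+\alpha^2\big).$$
By (12), $m\rho\tau|\alpha|\le\alpha^2+m^2\rho^2\tau^2\le\alpha^2+\rho\tau$. For small $\eta$, the term $\varepsilon^2\alpha^2/32$ absorbs all the errors of order $\eta\alpha^2$. This leaves $\delta^+\ge(1-2\alpha)\delta-C\eta\rho\tau$. ∎
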